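\documentclass{article}
\usepackage{geometry,booktabs,natbib,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Existence Thresholds for the Pseudo Log-Likelihood Method\\ under Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear bandit algorithms maximize a pseudo log-likelihood in every round, and \citet{feng2024} showed by two examples that a maximizer need not exist. We ask how much exploration rules this out forever, when the covariates are chosen adaptively. Known guarantees require the smallest eigenvalue of the Gram matrix to be of order $d\log t$, where $d$ is the dimension and $t$ the number of rounds. We prove that order $\sqrt d$ suffices for all $t$ simultaneously, and we give a counterexample showing that $\sqrt d$ is necessary for the link of the first example. For the link of the second example the threshold is $\log d$. For every link, $\log d$ suffices if the initial exploration is non-adaptive. The main tool is a sharp martingale inequality with $\ell_1$ self-normalization and no dependence on the horizon.
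\end{abstract}

\section{Problem Description}
\label{sec.problem}

Let $\mu:\R\to\R$ be continuous and strictly increasing, with range $(\mu_-,\mu_+)$, where either endpoint may be infinite. Let $(\cF_t)_{t\ge0}$ be a filtration. In round $t$, an algorithm chooses an $\cF_{t-1}$-measurable vector $x_t\in\R^d$ and observes an $\cF_t$-measurable outcome $y_t\in[0,1]$ with $\E[y_t\mid\cF_{t-1}]=\mu(x_t^\T\theta^*)$. The estimate $\hat\theta_t$ used by \citet{li2017} is the maximizer over $\R^d$ of
\[
H_t(\theta)=\sum_{i=1}^t\big(y_i\,x_i^\T\theta-m(x_i^\T\theta)\big),\qquad m(z)=\int_0^z\mu(s)\,\mathsf{d}s .
\]
We write $\eps_t=y_t-\mu(x_t^\T\theta^*)$, $V_t=\sum_{i\le t}x_ix_i^\T$ and $\lambda_t=\lambda_{\min}(V_t)$. We normalize $\|x_t\|\le1$ in the Euclidean norm,\footnote{If instead $\|x_t\|\le r$, all thresholds below are multiplied by $r^2$.} and we call $\gamma$ a \emph{margin} if the conditional means stay at distance at least $\gamma$ from $\mu_-$ and $\mu_+$.

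\citet{feng2024} observed that $\hat\theta_t$ can fail to exist with positive probability. Their first example has $\mu(z)=1/(2+2e^{-z})$, so that an outcome can exceed $\mu_+$. Their second has $\mu(z)=1-e^{-z}$, so that an outcome can only equal $\mu_+$. They restore existence by changing the tails of $\mu$. This does not tell us whether the uncorrected method is \emph{likely} to fail. An adaptive algorithm has infinitely many rounds in which to exploit lucky outcomes, and under the first link new data can destroy a maximizer that already existed. For $\lambda>0$, consider the event
\[
\cE_\lambda=\{\text{there is a round $t$ with $\lambda_t\ge\lambda$ in which $\hat\theta_t$ does not exist}\}.
\]
How large must $\lambda$ be to ensure $\Pr(\cE_\lambda)\le\delta$ for every algorithm? Is any finite $\lambda$ enough?

Earlier work on existence gives geometric criteria for a given sample \citep{silvapulle1981,albert1984,sablica2026}, or probabilities under independent Gaussian covariates \citep{candes2020,lerasle2026}. For adaptive covariates, the guarantees we know of obtain existence by confining $\hat\theta_t$ to a neighborhood of $\theta^*$. This uses $\lambda_t/\log\lambda_{\max}(V_t)\to\infty$ in \citep{chen1999}, and $\lambda_t$ of order $d\log(t/d)+\log(1/\delta)$ in \citep{kveton2020}. The growth in $t$ cannot be dropped for consistency, even for least squares \citep{lai1982}. We show that it can be dropped for existence, and we obtain the following worst-case thresholds.
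\begin{center}
\begin{tabular}{lll}
\toprule
Links & Sampling & Threshold\\
\midrule
all & adaptive & $\Theta\big((\sqrt d+\log(1/\delta))/\gamma^2\big)$\\
all & adaptive after a non-adaptive warm-up & $\Theta\big(\log(d/\delta)/\gamma^2\big)$\\
$[\mu_-,\mu_+]\supsetneq[0,1]$ & adaptive & $\Theta\big(\log(d/\delta)/\gamma\big)$\\
$[\mu_-,\mu_+]=[0,1]$ & adaptive & $O\big((\log^2(d/\gamma)+\log(1/\delta))/\gamma\big)$\\
\bottomrule
\end{tabular}
\end{center}
In the second row the threshold applies to the Gram matrix of the warm-up. The last row, which includes the logistic link, is the only one where our upper and lower bounds do not match.

All our arguments start from the following form of the classical separation criterion. Whenever a direction $u\in\R^d$ is under discussion, we write $a_i=x_i^\T u$.

\begin{lemma}
\label{lem.slope}
Suppose $\lambda_t>0$. Then $\hat\theta_t$ exists if and only if, for every unit vector $u$,
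\[
D_t(u):=\sum_{i\le t:\,a_i>0}(y_i-\mu_+)a_i+\sum_{i\le t:\,a_i<0}(y_i-\mu_-)a_i<0 .
\]
\end{lemma}

\begin{proof}
For any $\theta$, the derivative of $s\mapsto H_t(\theta+su)$ is $\sum_i(y_i-\mu(x_i^\T\theta+sa_i))a_i$. It decreases strictly to $D_t(u)\in[-\infty,\infty)$ as $s\to\infty$. If $D_t(u)\ge0$, the derivative is always positive and no $\theta$ is a maximizer. If $D_t(u)<0$ for all $u$, the closed convex set $\{H_t\ge H_t(0)\}$ contains no ray from $0$. It is therefore compact, and the maximum is attained.
\end{proof}

\section{Counter-Examples}
\label{sec.counter}

We first give an algorithm that reaches $\lambda_t$ of order $\sqrt d$ while $\hat\theta_t$ fails to exist with probability close to one. It adapts only once, and its covariates are unit vectors in $[0,1]^d$.

Let $\mu$ be any link with $0<\mu(0)<\mu_+<1$, and put $g=\mu_+-\mu(0)$. Take $\theta^*=0$ and independent Bernoulli outcomes. Choose $n\ge1$ and $b,p>0$ such that a block of $n$ outcomes satisfies $\sum(y_i-\mu_+)\ge b$ with probability at least $p$, and call such a block \emph{lucky}. The choice $n=1$, $b=1-\mu_+$, $p=\mu(0)$ is always possible. Set $k=\lfloor pd/4\rfloor$ and $N=\lfloor b\sqrt k/(2g)\rfloor$, and suppose $d$ is large enough that $N\ge1$.

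In the first phase, play each basis vector $e_j$ with $j\le d/2$ for $n$ rounds. By Chernoff's bound, at least $k$ of these blocks are lucky with probability at least $1-e^{-pd/96}$. In that case let $J$ consist of $k$ lucky coordinates, and let $J'$ consist of $k$ coordinates not yet played. In the second phase, make $N$ passes through the vectors
\[
\frac{\mathbf 1_J}{\sqrt k},\qquad \frac{e_j+e_{j'}}{\sqrt2}\quad(j\in J,\ j'\in J'),\qquad e_l\quad(l\notin J\cup J').
\]
Put $u=(\mathbf 1_J-\mathbf 1_{J'})/\sqrt{2k}$ and $u'=(\mathbf 1_J+\mathbf 1_{J'})/\sqrt{2k}$. The Gram matrix of one pass acts as the identity on the coordinates outside $J\cup J'$, and as $k/2$ on zero-sum vectors supported in $J$ or in $J'$. On the remaining plane, its quadratic form at $\alpha u+\beta u'$ is $(\alpha+\beta)^2/2+k\beta^2\ge(\alpha^2+\beta^2)/4$. Hence $\lambda_t\ge N/4$ at the end.

The only played vectors not orthogonal to $u$ are the $e_j$ with $j\in J$, and $\mathbf 1_J/\sqrt k$. By Hoeffding's inequality, the $N$ outcomes of the latter satisfy $\sum(y_i-\mu_+)\ge-2gN$ with probability at least $1-e^{-2g^2N}$. Then $D_t(u)\ge(b\sqrt k-2gN)/\sqrt2\ge0$, so Lemma~\ref{lem.slope} gives
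\begin{equation}
\label{eq.lower}
\Pr(\cE_{N/4})\ge1-e^{-pd/96}-e^{-2g^2N}.
\end{equation}
For the first link of \citet{feng2024}, we have $g=p=1/4$ and $b=1/2$. The method then fails with probability tending to one at $\lambda=(1+o(1))\sqrt d/16$.

To track the margin, take $\mu(z)=\frac12+\gamma\tanh z$ with $\gamma\le1/4$, and $n=\lfloor1/(16\gamma^2)\rfloor$. By the Paley--Zygmund inequality, a sum of $n$ random signs is at least $\frac34\sqrt n$ with probability at least $\frac12\cdot\frac13(\frac7{16})^2\ge\frac1{32}$. Since $\gamma n\le\sqrt n/4$, we may take $b=\sqrt n/8$ and $p=1/32$. For an absolute $c>0$ and all $d$ above an absolute constant, Eq.~\eqref{eq.lower} becomes
\begin{equation}
\label{eq.lower1}
\Pr(\cE_\lambda)\ge1-2e^{-c\sqrt d}\qquad\text{at }\lambda=c\sqrt d/\gamma^2 .
\end{equation}

Two simpler examples need no adaptivity. Play every $e_j$ for $\lambda$ rounds. With the link just used and $\lambda=rn$, the method fails if some coordinate has $r$ lucky blocks. With any link satisfying $\mu_-\le0$ and $\mu_+=1$, take Bernoulli outcomes and $\mu(\theta_j^*)=1-\gamma$ for all $j$. The method then fails if some coordinate sees only ones. The failure probabilities are at least
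\begin{equation}
\label{eq.lower2}
1-(1-32^{-r})^d\qquad\text{and}\qquad1-\big(1-(1-\gamma)^\lambda\big)^d,
\end{equation}
respectively.

\section{The Solution}

We now prove the upper bounds, under the two conditions introduced in Section~\ref{sec.problem}.

\begin{assumption}
\label{asm.1}
$\|x_t\|\le1$ for all $t$.
\end{assumption}

\begin{assumption}
\label{asm.2}
For some $\gamma\in(0,1/2]$, we have $\mu_-+\gamma\le\mu(x_t^\T\theta^*)\le\mu_+-\gamma$ for all $t$.\footnote{\citet{li2017} assume $\mu'(x^\T\theta)\ge\kappa$ whenever $\|x\|\le1$ and $\|\theta-\theta^*\|\le1$. Then $\mu'\ge\kappa$ on $[-\|\theta^*\|-1,\|\theta^*\|+1]$, so Assumption~\ref{asm.2} holds with $\gamma=\min\{\kappa,1/2\}$.}
\end{assumption}

They imply that, for every unit vector $u$,
\begin{equation}
\label{eq.slope}
D_t(u)\le\sum_{i\le t}\eps_ia_i-\gamma\sum_{i\le t}|a_i|,\qquad\sum_{i\le t}|a_i|\ge\sum_{i\le t}a_i^2\ge\lambda_t .
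\end{equation}
Our plan is to rewrite the score $\sum_i\eps_ix_i$ as $\sum_iv_ix_i$ with uniformly small coefficients $v_i$, plus a remainder that does not grow with $t$. In other words, we show that the score stays near a small multiple of the zonotope
\[
Z_t=\Big\{\sum_{i\le t}v_ix_i:\ |v_i|\le1\Big\}.
\]
To do so, we spread the noise of each round over the earlier rounds. We repeatedly use the Sherman--Morrison formula in the following form: if $G\succ0$, $G'=G+xx^\T$ and $z=G'^{-1}x$, then
\begin{equation}
\label{eq.sm}
G^{-1}-G'^{-1}=\frac{zz^\T}{1-x^\T z}\succeq zz^\T .
\end{equation}

We begin with noise that consists of random signs. A coefficient that grows too large will be frozen, an idea from discrepancy theory \citep{beck1981,lovett2015}. Freezing one coefficient puts more load on the others, and the point of the proof is that this starts no cascade.

\begin{lemma}
\label{lem.signs}
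Let $\xi_1,\dots,\xi_n$ be independent uniform signs, and let each $x_i$ be a function of $\xi_1,\dots,\xi_{i-1}$ with $\|x_i\|\le1$. For every $\eta\in(0,1]$,
\[
\E\,\dist\Big(\sum_{i\le n}\xi_ix_i,\ \eta Z_n\Big)\le\frac{32\sqrt d}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $\rho=200/\eta^2$. We maintain coefficients $v_j$, a remainder $R\in\R^d$, a set $A$ of active rounds, and the quantities
\[
G=\rho I+\sum_{j\in A}x_jx_j^\T,\qquad \ell_j=x_j^\T G^{-1}x_j\le1/\rho .
\]
Initially $A=\emptyset$ and $R=0$. Round $i$ has two stages.
\begin{itemize}
\item \emph{Insertion.} Add $i$ to $A$ with $v_i=0$, and update $G$. Put $z=G^{-1}x_i$ and $g_j=x_j^\T z$. Add $\xi_ig_j$ to $v_j$ for every $j\in A$, and add $\xi_i\rho z$ to $R$.
\item \emph{Freezing.} Remove from $A$, one at a time, every $j$ with $|v_j|\ge\eta/2$. Its coefficient never changes again.
\end{itemize}
At an insertion, $x_i=Gz=\rho z+\sum_{j\in A}g_jx_j$. Hence the identity $\sum_j\xi_jx_j=R+\sum_jv_jx_j$ is preserved. Since $|g_j|\le1/\rho\le\eta/2$, we always have $|v_j|\le\eta$. It therefore suffices to show that $\E\|R\|^2\le1000d/\eta^2$ at the end. Define
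\[
\Phi=\frac{\|R\|^2}{\rho^2}+5\tr G^{-1}+\sum_{j\in A}f(v_j,\ell_j),\qquad f(v,\ell)=v^4+6v^2\ell+3\ell^2 .
\]

First, an insertion does not increase $\Phi$ on average over $\xi_i$. The first term grows on average by $\|z\|^2$. By Eq.~\eqref{eq.sm}, the second falls by at least $5\|z\|^2$. For a previously active $j$, Eq.~\eqref{eq.sm} shows that the new value $\ell_j'$ satisfies $\ell_j'+g_j^2\le\ell_j$, and expanding gives
\[
\E f(v_j+\xi_ig_j,\ell_j')=f(v_j,\ell_j'+g_j^2)-2g_j^4\le f(v_j,\ell_j).
\]
For the new index, $\ell_i'=g_i\le\min\{\|z\|,1/200\}$, so its term is $g_i^4+6g_i^3+3g_i^2\le4\|z\|^2$. The expected change is thus at most $(1-5+4)\|z\|^2=0$.

Second, freezing an index $k$ does not increase $\Phi$. Let $G$ be the matrix before the removal and let $z=G^{-1}x_k$. By Eq.~\eqref{eq.sm} and $\ell_k\le1/2$, the inverse increases by a positive semidefinite matrix that is at most $2zz^\T$. So $5\tr G^{-1}$ grows by at most $10/\rho^2$, and the remaining $\ell_j$ grow in total by at most
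\[
2\sum_{j\in A}(x_j^\T z)^2\le2z^\T Gz=2\ell_k\le2/\rho .
\]
On the relevant range, $\partial f/\partial\ell\le6\eta^2+6/\rho$. The deleted term is at least $\eta^4/16$. Hence $\Phi$ changes by at most
\[
\frac{22}{\rho^2}+\frac{12\eta^2}{\rho}-\frac{\eta^4}{16}=(0.00055+0.06-0.0625)\,\eta^4<0 .
\]

The initial value of $\Phi$ is $5d/\rho$. Therefore $\E\|R\|^2\le5\rho d=1000d/\eta^2$.
\end{proof}

Next we pass to general bounded noise, to all times, and to high probability. We use the value function of the sign game, as in Burkholder's method \citep{foster2018}, and spend half of the zonotope on a negative drift, in the spirit of the infimum convolution of \citet{maurey1991}.

\begin{lemma}
\label{lem.l1}
Let $(\eps_t)$ be any martingale difference sequence with $|\eps_t|\le1$, and let $(x_t)$ be predictable with $\|x_t\|\le1$. Fix $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\ge1$ and all $u\in\R^d$,
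\begin{equation}
\label{eq.l1}
\Big|\sum_{i\le t}\eps_i\,x_i^\T u\Big|\le\eta\sum_{i\le t}|x_i^\T u|+\frac{64\sqrt d+2\log(1/\delta)}{\eta}\,\|u\| .
\end{equation}
\end{lemma}

For comparison, the self-normalized bound of \citet{abbasi2011} yields Eq.~\eqref{eq.l1} with a term of order $d\log(2+t/d)$ in place of $\sqrt d$.

\begin{proof}
For $s\in\R^d$ and a nonempty compact convex set $Z$, define $U_0(s,Z)=\dist(s,\frac\eta2Z)$ and
\[
U_{k+1}(s,Z)=\max_{\|x\|\le1}\ \frac12\sum_{\xi=\pm1}U_k\big(s+\xi x,\ Z+[-x,x]\big).
\]
By induction, $U_k$ is jointly continuous (with the Hausdorff metric on $Z$), and it is convex and $1$-Lipschitz in $s$. Choosing $x=0$ shows that $U_k\ge U_0$. Following the maximizing choices and applying Lemma~\ref{lem.signs} with $\eta/2$ gives $U_n(0,\{0\})\le64\sqrt d/\eta$.

Fix $n$. We define modified noise variables $\eps_t'$ recursively, and write $S_t'=\sum_{i\le t}\eps_i'x_i$ and $W_t=U_{n-t}(S_t',Z_t)$. In round $t\le n$, the function
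\[
\varphi(r)=U_{n-t}(S_{t-1}'+rx_t,Z_t)
\]
is $\cF_{t-1}$-measurable, convex and $1$-Lipschitz, and $(\varphi(1)+\varphi(-1))/2\le W_{t-1}$. Put
\[
\beta=\frac{\varphi(1)-\varphi(-1)}2\in[-1,1],\qquad\eps_t'=\Big(1-\frac\eta4\Big)\eps_t-\frac\eta4\sgn\beta\in[-1,1].
\]
Convexity gives $W_t=\varphi(\eps_t')\le W_{t-1}+\beta\eps_t'$. By Hoeffding's lemma,
\[
\E\big[e^{\eta(W_t-W_{t-1})/2}\mid\cF_{t-1}\big]\le e^{\eta^2(\beta^2-|\beta|)/8}\le1 .
\]
By Ville's maximal inequality, with probability at least $1-\delta$,
\[
\max_{t\le n}W_t\le\frac{64\sqrt d+2\log(1/\delta)}\eta .
\]
Since $|\eps_i-\eps_i'|\le\eta/2$, we have $\dist(\sum_{i\le t}\eps_ix_i,\eta Z_t)\le\dist(S_t',\frac\eta2Z_t)\le W_t$. The left side does not depend on $n$, so letting $n\to\infty$ bounds it for all $t$ with probability at least $1-\delta$. Eq.~\eqref{eq.l1} follows because $\max_{z\in Z_t}|z^\T u|=\sum_{i\le t}|x_i^\T u|$.
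\end{proof}

The algorithm of Section~\ref{sec.counter} chose how to explore after seeing which coordinates were lucky. If the exploration is fixed in advance, it can play the role of $\rho I$ in Lemma~\ref{lem.signs}, and no later adaptivity brings back the $\sqrt d$.

\begin{lemma}
\label{lem.warm}
Suppose that $x_1,\dots,x_\tau$ are $\cF_0$-measurable and $\lambda_\tau\ge\lambda\ge8/\gamma^2$. With probability at least $1-de^{-\gamma^2\lambda/4}$, the estimate $\hat\theta_t$ exists for all $t\ge\tau$.
\end{lemma}

\begin{proof}
Put $G_i=V_{\max\{i,\tau\}}$ and $\ell_j=x_j^\T G_j^{-1}x_j\le1/\lambda$. Define
\[
g_{ji}=x_j^\T G_i^{-1}x_i\cdot\mathbf 1\{j\le\max\{i,\tau\}\},\qquad v_{j,t}=\sum_{i\le t}\eps_ig_{ji}.
\]
Each $g_{ji}$ is $\cF_{i-1}$-measurable, and $\sum_jg_{ji}x_j=x_i$. Thus $\sum_{j\le t}v_{j,t}x_j=\sum_{i\le t}\eps_ix_i$ for $t\ge\tau$. We claim that
\begin{equation}
\label{eq.budget}
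\sum_{i\ge1}g_{ji}^2\le2\ell_j,\qquad\sum_{j\ge1}\ell_j^2\le\frac{2d}\lambda .
\end{equation}
In the first sum, the terms with $i>\max\{j,\tau\}$ telescope by Eq.~\eqref{eq.sm} to at most $\ell_j$. The other terms add up to $\ell_j$ if $j\le\tau$, and to $\ell_j^2\le\ell_j$ if $j>\tau$. In the second sum, the indices $j\le\tau$ contribute at most $d/\lambda$, because $\sum_{j\le\tau}\ell_j=d$. For $j>\tau$ we have $\ell_j^2\le\|V_j^{-1}x_j\|^2$, and these terms telescope to at most $\tr V_\tau^{-1}\le d/\lambda$.

The value of $\ell_j$ is known before the martingale $(v_{j,t})_t$ makes its first move. Condition on $\cF_0$ if $j\le\tau$, and on $\cF_{j-1}$ otherwise. We may assume $\ell_j>0$, since otherwise $v_{j,t}\equiv0$. Each $\eps_i$ lies in a predictable interval of length one, so the maximal Azuma--Hoeffding inequality bounds the conditional probability of $\sup_t|v_{j,t}|>s$ by $2e^{-s^2/\ell_j}$. Hence the excess $E_j=(\sup_t|v_{j,t}|-\gamma/2)_+$ has conditional mean at most
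\[
\int_{\gamma/2}^\infty2e^{-s^2/\ell_j}\,\mathsf{d}s\le\frac{2\ell_j}\gamma e^{-\gamma^2/(4\ell_j)}\le\frac{2\lambda\ell_j^2}\gamma e^{-\gamma^2\lambda/4}.
\]
The last step uses that $se^{-\gamma^2s/4}$ decreases for $s\ge\lambda$. By Eq.~\eqref{eq.budget} and Markov's inequality,
\[
\Pr\Big(\sum_jE_j\ge\frac{\gamma\lambda}2\Big)\le\frac{8d}{\gamma^2\lambda}e^{-\gamma^2\lambda/4}\le de^{-\gamma^2\lambda/4}.
\]
Outside this event, Eq.~\eqref{eq.slope} gives, for all $t\ge\tau$ and all unit $u$,
\[
D_t(u)\le\sum_{j\le t}(|v_{j,t}|-\gamma)|a_j|\le\sum_jE_j-\frac{\gamma\lambda}2<0 .
\]
Lemma~\ref{lem.slope} completes the proof.
\end{proof}

The algorithm of Section~\ref{sec.counter} also relied on outcomes above $\mu_+$. When $[0,1]\subseteq[\mu_-,\mu_+]$, no term of $D_t(u)$ is positive, so $D_t(u)\ge0$ forces
\begin{equation}
\label{eq.sep}
y_i=\mu_+\text{ whenever }a_i>0,\qquad y_i=\mu_-\text{ whenever }a_i<0\qquad(i\le t).
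\end{equation}
The next lemma covers the link $1-e^{-z}$. It applies the trace exponential method of \citet{ahlswede2002} on a shrinking subspace.

\begin{lemma}
\label{lem.one}
If $[\mu_-,\mu_+]\supsetneq[0,1]$, then $\Pr(\cE_\lambda)\le d(1-\gamma)^\lambda$.
\end{lemma}

\begin{proof}
Call round $i$ \emph{interior} if $\mu_-<y_i<\mu_+$. At most one of $\mu_-,\mu_+$ lies in $[0,1]$, and if one does, it is $0$ or $1$. By Assumption~\ref{asm.2} and Markov's inequality, each round is therefore interior with conditional probability at least $\gamma$.

Let $L_t$ be the orthogonal complement of the covariates of the interior rounds $i\le t$. Let $Q_t$ be the compression of $V_t$ to $L_t$, and put $\Psi_t=\tr e^{sQ_t}$ with $s=-\log(1-\gamma)$. Then $\Psi_0=d$. If $\lambda_t\ge\lambda$ and $\hat\theta_t$ does not exist, Lemma~\ref{lem.slope} and Eq.~\eqref{eq.sep} show that $L_t\ne\{0\}$, so $\Psi_t\ge e^{s\lambda}$. By Ville's inequality, it suffices to prove that $\Psi_t$ is a supermartingale.

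If $x_t\perp L_{t-1}$, nothing changes in round $t$. Otherwise let $w$ be the unit vector along the projection of $x_t$ onto $L_{t-1}$, and put $h=w^\T e^{sQ_{t-1}}w$. If the round is interior, $Q_t$ is the compression of $Q_{t-1}$ to $L_{t-1}\cap w^\perp$. Jensen's inequality in an eigenbasis of $Q_t$ then gives $\Psi_t\le\Psi_{t-1}-h$. If it is not interior, then $Q_t\preceq Q_{t-1}+ww^\T$, and the Golden--Thompson inequality $\tr e^{X+Y}\le\tr(e^Xe^Y)$ gives $\Psi_t\le\Psi_{t-1}+(e^s-1)h$. The expected change is at most $(-\gamma+(1-\gamma)(e^s-1))h=0$.
\end{proof}

For the logistic link with binary outcomes there are no interior rounds. Here we combine Lemma~\ref{lem.l1} with the device of encoding a predictor by the times of its mistakes \citep{bendavid2009}.

\begin{lemma}
\label{lem.two}
There is an absolute constant $C$ such that, if $[\mu_-,\mu_+]=[0,1]$ and $\lambda\ge C(\log^2(d/\gamma)+\log(1/\delta))/\gamma$, then $\Pr(\cE_\lambda)\le\delta$.
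\end{lemma}

\begin{proof}
Call $(t,u)$ \emph{bad} if $\|u\|=1$ and $D_t(u)\ge0$. It suffices to show that, with probability at least $1-\delta$, every bad pair has $\sum_{i\le t}a_i^2<\lambda$. By Eq.~\eqref{eq.slope} and Lemma~\ref{lem.l1} with $\eta=\gamma/2$, with probability at least $1-\delta/2$ every bad pair satisfies
\[
\sum_{i\le t}|a_i|\le B:=\big(256\sqrt d+8\log(2/\delta)\big)/\gamma^2 .
\]
Put $\ell_i=x_i^\T(I+V_i)^{-1}x_i$, and call round $i$ \emph{large} if $\ell_i\ge B^{-2}(1+B)^{-1}$. This property is predictable. By Eq.~\eqref{eq.sm}, $\sum_i\ell_i^2\le d$, so there are at most $M=dB^4(1+B)^2$ large rounds, and $2M+1\le B^8$. For a bad pair as above, Cauchy--Schwarz gives $a_i^2\le\ell_i(1+B)$ for $i\le t$. Hence every round $i\le t$ with $|a_i|>1/B$ is large.

Fix $\alpha=2^{-s}$ with $1\le s\le\lceil\log_2B\rceil$, and let $K=4/\alpha^2$. A \emph{code} lists at most $K$ positions in the sequence of large rounds, each with a sign. There are at most $B^{8K}$ codes. A code drives a vector $w$, initially $0$, as follows. In a listed round, it adds $\pm\frac\alpha2x_i$ to $w$, with the listed sign. In an unlisted large round with $|x_i^\T w|>\alpha/2$, it guesses that $y_i=\mathbf 1\{x_i^\T w>0\}$. Each guess is predictable, and is right with conditional probability at most $1-\gamma$. So with probability at least $1-\delta/2^{s+1}$, no code begins with at least
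\[
N_s=\big(8K\log B+\log(2^{s+1}/\delta)\big)/\gamma
\]
consecutive right guesses. Assume that all these events hold.

Given a bad pair, build a code by listing each large round $i\le t$ in which $|x_i^\T(u-w)|>\alpha/2$, with the sign of $x_i^\T(u-w)$. Each listed round lowers $\|u-w\|^2$ by at least $\alpha^2/4$, so at most $K$ rounds are listed. In the other large rounds up to $t$, we have $|a_i-x_i^\T w|\le\alpha/2$. There every guess is right by Eq.~\eqref{eq.sep}, and a guess is made whenever $|a_i|>\alpha$. Hence at most $K+N_s$ large rounds $i\le t$ have $|a_i|>\alpha$.

The rounds with $|a_i|\le1/B$ contribute at most $1$ to $\sum a_i^2$. Grouping the others by $|a_i|\in(\alpha,2\alpha]$ gives
\[
\sum_{i\le t}a_i^2\le1+\sum_{s=1}^{\lceil\log_2B\rceil}\Big(16+\frac{128\log B+4^{1-s}\log(2^{s+1}/\delta)}\gamma\Big)=O\Big(\frac{\log^2B+\log(1/\delta)}\gamma\Big).
\]
Finally, $\log^2B=O(\log^2(d/\gamma)+\log(1/\delta))$.
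\end{proof}

Together with the examples of Section~\ref{sec.counter}, these lemmas answer our question.

\begin{theorem}[Main Theorem]
Let Assumptions~\ref{asm.1} and~\ref{asm.2} hold, and let $\delta\in(0,1)$. For every sampling algorithm, each of the following statements holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For any link, $\hat\theta_t$ exists in every round with $\lambda_t>\big(256\sqrt d+8\log(1/\delta)\big)/\gamma^2$.
\item[(b)] For any link, if $x_1,\dots,x_\tau$ are $\cF_0$-measurable and $\lambda_\tau\ge\max\{8,4\log(d/\delta)\}/\gamma^2$, then $\hat\theta_t$ exists in every round $t\ge\tau$.
\item[(c)] If $[\mu_-,\mu_+]\supsetneq[0,1]$, then $\hat\theta_t$ exists in every round with $\lambda_t\ge\log(d/\delta)/\gamma$.
\item[(d)] If $[\mu_-,\mu_+]=[0,1]$, then $\hat\theta_t$ exists in every round with $\lambda_t\ge C\big(\log^2(d/\gamma)+\log(1/\delta)\big)/\gamma$.
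\end{enumerate}
For $\gamma,\delta\le1/4$ and $d$ above an absolute constant, the thresholds in (a), (b) and (c) are optimal up to absolute constant factors, in the worst case over the stated links. Moreover, almost surely on $\{\lambda_t\to\infty\}$, the estimate $\hat\theta_t$ exists for all large $t$, however slowly $\lambda_t$ grows.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem.l1} with $\eta=\gamma/2$. By Eq.~\eqref{eq.slope}, with probability at least $1-\delta$,
\[
D_t(u)\le\frac{128\sqrt d+4\log(1/\delta)}\gamma-\frac{\gamma\lambda_t}2
\]
for all $t$ and all unit $u$. Lemma~\ref{lem.slope} gives (a), and letting $\delta\to0$ gives the almost sure statement. Parts (b), (c) and (d) follow from Lemmas~\ref{lem.warm}, \ref{lem.one} and~\ref{lem.two}.

For optimality, note that $1-(1-q)^d\ge\frac12\min\{dq,1\}$ for $q\in[0,1]$. The two probabilities in Eq.~\eqref{eq.lower2} therefore exceed $\delta$ at values of $\lambda$ of order $\log(d/\delta)/\gamma^2$ and $\log(d/\delta)/\gamma$, respectively. This matches (b) and (c). The first of these examples and Eq.~\eqref{eq.lower1} together match (a).
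\end{proof}

\section{Conclusion}

A finite amount of exploration keeps the uncorrected pseudo log-likelihood method well-defined forever, with high probability. The two examples of \citet{feng2024} turn out to be of different strength: under adaptive sampling, the first link needs $\lambda_t$ of order $\sqrt d$, while the second needs only order $\log d$. A non-adaptive warm-up removes this difference.

Our results concern existence. They do not assert that $\hat\theta_t$ is close to $\theta^*$, which a regret analysis must establish separately. For the logistic link under fully adaptive sampling, with $\gamma$ and $\delta$ fixed, we have placed the threshold between $\log d$ and $\log^2d$, and its exact order remains open.

\end{document}
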